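\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\D}{\mathsf{D}}

\title{Zero-Temperature Limits of Games-in-Games:\\
Generic Selection and Universality of the Game--Metzler Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear-quadratic games-in-games hierarchy of Pan and Zhu, a finite zero-sum game sets the transition rates of a coupled Riccati flow, and an entropy penalty of temperature $\tau$ makes the equilibrium unique. This paper asks what that equilibrium does as $\tau\downarrow0$. Under control dominance, we prove that for an open, full-measure set of inner and outer terminal costs the unregularized hierarchy has exactly one solution, and the regularized equilibria converge to it. We then show that the exceptional behavior is universal. For every bounded solution $Y$ of every polynomial differential equation, we construct a hierarchy with scalar state, positive rates, horizon one and zero outer terminal cost in which an affine function of the initial outer value equals $Y(c\log(1/\tau)+c')+o(1)$. Consequently, every nonempty compact connected subset of $\R^d$ is the zero-temperature cluster set of such an affine function, and no algorithm decides from rational data whether the zero-temperature limit exists.
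\end{abstract}

\section{Introduction}

Markov jump linear systems describe plants whose dynamics change abruptly between finitely many operating modes. When the changes are provoked by an attacker and resisted by a defender, the transition rates become strategic variables. Pan and Zhu \cite{PZ} model this situation by two nested zero-sum games. The inner game regulates the continuous state and produces coupled Riccati matrices. The outer game chooses the rates, and pays the traces of those matrices as its running cost.

Nesting makes ties matter. Two saddle points of the outer game have the same outer value, but they may induce different rates, and hence different Riccati matrices. For this reason \cite{PZ} adds an entropy penalty of temperature $\tau$, which yields a unique solution of the resulting \emph{Game--Metzler flow}. It is natural to expect that letting $\tau\downarrow0$ singles out an equilibrium of the original model. This is the idea behind the limiting logit equilibrium of a finite game \cite{MP}. In time-inconsistent control, limits along sequences of vanishing temperatures are now an established route to existence \cite{BHWZ,WYZZ,BWYZ}.

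Zero-temperature limits are known to fail in some infinite systems, notably lattice models \cite{vER,CH,GST} and entropic optimal transport \cite{Gw}. The Game--Metzler flow looks much tamer. It is a finite-dimensional differential equation on a bounded interval, with finitely many actions and constant coefficients. With its running cost held fixed, the outer value converges at rate $\tau$. Moreover, the Euler discretization of the full flow converges as $\tau\downarrow0$ for every fixed step, because its output is a bounded function of $\tau$ definable in the o-minimal real exponential field (\cite{Wi}; see \cite{BGV} for this type of argument). To our knowledge, the corresponding question for the flow itself has not been asked.

This paper answers it. We make three contributions.

\begin{enumerate}
\item Under control dominance, entropy selects an equilibrium for an open, full-measure set of inner and outer terminal costs (Theorem~\ref{thm:generic}). For these costs the unregularized solution is unique, and the rate-identifiability condition proposed as a hypothesis in \cite[Remark~2]{PZ} holds at all but finitely many times. No nondegeneracy of the outer game is needed.

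\item For specially designed data, the equilibrium follows any prescribed bounded orbit of any polynomial vector field, with $\log(1/\tau)$ in the role of time (Theorem~\ref{thm:universal}). The error tends to zero along the entire orbit, even a chaotic one. A scalar state, a zero outer terminal cost and nearly uniform rates suffice.

\item The cluster sets of affine functions of the outer value are exactly the nonempty compact connected sets (Corollary~\ref{cor:cluster}). Existence of the limit is undecidable for hierarchies with rational data (Corollary~\ref{cor:undecidable}).
\end{enumerate}

Section~\ref{sec:problem} states the model. Section~\ref{sec:generic} proves generic selection. Section~\ref{sec:universal} constructs the universal scalar hierarchies and compares them with earlier work. Section~\ref{sec:application} treats cluster sets and decidability, and Section~\ref{sec:conclusion} lists what remains open.

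\section{Problem Formulation}\label{sec:problem}

Let $\mathcal I$ be a set of $N$ regimes. In regime $i$ the state $X\in\R^n$ has drift $A_iX+B_iu+D_iw$ and additive noise. The inner players contest the running cost $\frac12(X^\top Q_iX+u^\top R_iu-w^\top S_iw)$ and the terminal cost $\frac12X^\top Q_{T,i}X$. These data enter through the Riccati operators
\[
\mathcal R_i(P)=Q_i+A_i^\top P+PA_i-P\Sigma_i^{ctrl}P,
\qquad
\Sigma_i^{ctrl}=B_iR_i^{-1}B_i^\top-D_iS_i^{-1}D_i^\top .
\]
In each regime a minimizing stabilizer and a maximizing attacker choose mixed actions $f,g$ on finite sets $\mathcal A_D,\mathcal A_A$. The transition rates are
\begin{equation}\label{eq:rates}
\mu_{ij}(f,g)=\bar\mu_{ij}+f^\top\Lambda_{ij}g\quad(j\ne i),
\qquad \mu_{ii}=-\sum_{j\ne i}\mu_{ij}.
\end{equation}
Write $\mu_i=(\mu_{ij})_j$. For $\tau\ge0$ and $\bk\in\R^N$, the \emph{local game} in regime $i$ has value
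\begin{equation}\label{eq:local}
G_i^\tau(\bk)=\min_f\max_g\Bigl\{\mu_i(f,g)\cdot\bk+\tau\sum_af_a\log f_a-\tau\sum_bg_b\log g_b\Bigr\}.
\end{equation}
For $\tau>0$ its saddle is unique, interior and smooth in $\bk$ \cite[Section~4.1]{PZ}. We denote the induced row of rates by $\mu_i^\tau(\bk)$. The envelope theorem gives $\nabla G_i^\tau=\mu_i^\tau$.

Throughout, $s\in[0,T]$ is the time remaining until the horizon. Thus terminal costs are initial conditions, and $s=T$ is the start of play.

\begin{definition}[Game--Metzler flow]\label{def:flow}
For $\tau>0$, the \emph{equilibrium} $(\bP^\tau,\bk^\tau)$ is the solution of
\begin{equation}\label{eq:flow}
\dot P_i=\mathcal R_i(P_i)+\sum_j\mu^\tau_{ij}(\bk)P_j,
\qquad
\dot k_i=\Tr P_i+G_i^\tau(\bk),
\qquad
(\bP,\bk)(0)=(\mathbf Q_T,\boldsymbol\kappa).
\end{equation}
Let $\mathcal K_i(\bk)$ be the convex hull of the rows $\mu_i(f,g)$ over all saddles of \eqref{eq:local} at $\tau=0$. A \emph{zero-temperature solution} is an absolutely continuous solution of \eqref{eq:flow} with $G_i^0$ in place of $G_i^\tau$, and with measurable rows $\mu_i(s)\in\mathcal K_i(\bk(s))$ in place of $\mu_i^\tau$.
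\end{definition}

\begin{assumption}[Standing assumptions]\label{ass}
The rates $\mu_{ij}(f,g)$, $j\neq i$, are nonnegative; $Q_i,Q_{T,i}\succeq0$ and $R_i,S_i\succ0$; and control dominance holds, that is, $\Sigma_i^{ctrl}\succeq0$.
\end{assumption}

\begin{remark}[Scope of the model]
For $\boldsymbol\kappa=0$, system \eqref{eq:flow} is the mode-only equilibrium system of \cite[Proposition~2]{PZ} with equal temperatures. We take this system as our starting point, and also allow a regime-dependent outer terminal cost $\boldsymbol\kappa$. The convex hull in Definition~\ref{def:flow} enlarges the class of solutions, so it strengthens the uniqueness statement below.
\end{remark}

Let $\mathcal D=\{(\mathbf Q_T,\boldsymbol\kappa):Q_{T,i}\succeq0,\ \boldsymbol\kappa\in\R^N\}$, equipped with Lebesgue measure.

\begin{lemma}[Estimates and compactness]\label{lem:compact}
For terminal costs in a compact subset of $\mathcal D$, the equilibria with $\tau\le1$ and the zero-temperature solutions are uniformly bounded and uniformly Lipschitz on any fixed horizon. A uniform limit of equilibria along $\tau\to0$, or of zero-temperature solutions, is a zero-temperature solution. In particular, zero-temperature solutions exist.
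\end{lemma}

\begin{proof}
Equilibria exist globally, and $P_i\succeq0$ under any bounded measurable rates \cite[Proposition~3, Corollary~1]{PZ}. Since $\Tr(P_i\Sigma_i^{ctrl}P_i)\ge0$ and the rates are bounded, $\sum_i\Tr P_i$ satisfies a linear differential inequality. Also $|G_i^\tau(\bk)|\le C(1+|\bk|)$. Gr\"onwall's inequality bounds the solutions, and \eqref{eq:flow} then bounds their derivatives.

The entropy terms are $O(\tau)$ uniformly. Hence $G^\tau\to G^0$ uniformly, and limits of saddles along convergent sequences of parameters are saddles. If a sequence of either kind converges uniformly to $(\bP,\bk)$, the distance from its $i$th row of rates to $\mathcal K_i(\bk(s))$ therefore tends to zero for every $s$. By Mazur's lemma, a weak limit of these rows lies in the compact convex set $\mathcal K_i(\bk(s))$ for almost every $s$. We can now pass to the limit in the integral form of \eqref{eq:flow}. Existence follows from the Arzel\`a--Ascoli theorem.
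\end{proof}

\section{Cross-Layer Selection for Generic Terminal Costs}\label{sec:generic}

As $\tau\downarrow0$, the derivative of $\mu^\tau(\bk)$ may blow up. However, this derivative appears only in an off-diagonal block of the Jacobian of \eqref{eq:flow}, so it does not contribute to the divergence. We show that uniqueness can fail only on a set of codimension two, and that a flow with bounded divergence almost never meets that set. We use standard facts on semialgebraic sets from \cite{BCR}.

\subsection{The Outer-Layer Switching Set}

\begin{lemma}[Generic rate identifiability]\label{lem:switch}
There are a nonzero polynomial $\sigma$ on $\R^N$ and a real algebraic set $\mathcal S'\subset\mathcal S:=\{\sigma=0\}$ of codimension at least two in $\R^N$ such that:
\begin{enumerate}
\item[(i)] off $\mathcal S$, each $G_i^0$ is smooth and $\mathcal K_i(\bk)=\{\nabla G_i^0(\bk)\}$;
\item[(ii)] near each point of $\mathcal S\setminus\mathcal S'$ we have $\nabla\sigma\ne0$, and the restriction of $G^0$ to either side of $\mathcal S$ extends smoothly across $\mathcal S$.
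\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_i$ be the semialgebraic set of points where $G_i^0$ is differentiable and some saddle has $\mu_i(f,g)\ne\nabla G_i^0$. Suppose that $E_i$ has interior. Semialgebraic choice and cell decomposition then give a continuous selection $(f(\bk),g(\bk))$ of such saddles on an open ball. The saddle inequalities yield
\[
\mu_i\bigl(f(\bk'),g(\bk)\bigr)\cdot(\bk'-\bk)
\le G_i^0(\bk')-G_i^0(\bk)
\le \mu_i\bigl(f(\bk),g(\bk')\bigr)\cdot(\bk'-\bk).
\]
Letting $\bk'\to\bk$ gives $\nabla G_i^0(\bk)=\mu_i(f(\bk),g(\bk))$, a contradiction. Thus $E_i$ lies in the zero set of a nonzero polynomial.

By the Shapley--Snow theorem \cite{SS}, the value of a matrix game equals $\det\mathbf M/(\mathbf 1^\top\operatorname{adj}(\mathbf M)\mathbf 1)$ for some square submatrix $\mathbf M$ with nonzero denominator. So there are finitely many distinct rational functions $a_l/b_l$, in lowest terms, such that each $G_i^0$ agrees at every point with one of them. Choose a nonzero squarefree $\sigma$ that vanishes on all $E_i$, on all sets $\{b_l=0\}$, and on all sets $\{a_lb_{l'}=a_{l'}b_l\}$ with $l\ne l'$. By continuity, $G_i^0$ equals a single $a_l/b_l$ on each component of $\R^N\setminus\mathcal S$. This proves (i).

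Put $\mathcal S'=\{\sigma=0,\nabla\sigma=0\}\cup\bigcup_l\{a_l=b_l=0\}$. Its codimension is at least two, because $\sigma$ is squarefree and $a_l,b_l$ are coprime. Let $\bk\in\mathcal S\setminus\mathcal S'$, and let $G_i^0=a_l/b_l$ on one side near $\bk$. Continuity gives $a_l(\bk)=G_i^0(\bk)b_l(\bk)$. Since $a_l$ and $b_l$ do not both vanish at $\bk$, we have $b_l(\bk)\ne0$. This proves (ii).
\end{proof}

\subsection{Uniqueness and Convergence}

Write $\Tr\bP=(\Tr P_i)_i$ and define the singular set
\[
\mathcal B=\{(\bP,\bk):\bk\in\mathcal S'\}\ \cup\
\bigl\{(\bP,\bk):\sigma(\bk)=0,\ \nabla\sigma(\bk)\cdot(\Tr\bP+G^0(\bk))=0\bigr\}.
\]
It is closed and semialgebraic. Its fiber over a point of $\mathcal S\setminus\mathcal S'$ is an affine hyperplane in $\bP$, so $\mathcal B$ has codimension at least two.

\begin{theorem}[Generic selection]\label{thm:generic}
Fix all data other than the terminal costs, subject to Assumption~\ref{ass}. There is a relatively open set $\mathcal G\subset\mathcal D$ with null complement such that, for every $(\mathbf Q_T,\boldsymbol\kappa)\in\mathcal G$:
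\begin{enumerate}
\item[(i)] \emph{(Uniqueness.)} There is exactly one zero-temperature solution on $[0,T]$.
\item[(ii)] \emph{(Rate identifiability.)} Along it, at all but finitely many times, all saddles of each local game induce the same rates.
\item[(iii)] \emph{(Selection.)} As $\tau\downarrow0$, the equilibrium converges uniformly to this solution, and its rates converge outside those finitely many times.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal G$ consist of the terminal costs for which some zero-temperature solution avoids $\mathcal B$ on $[0,T]$.

\emph{Step 1: uniqueness.} Along any zero-temperature solution, $\bk$ is $C^1$ and
\[
\frac{d}{ds}\sigma(\bk)=\nabla\sigma(\bk)\cdot(\Tr\bP+G^0(\bk)).
\]
Consider a starting point outside $\mathcal B$. If $\bk\notin\mathcal S$, the equation is smooth nearby. If $\bk\in\mathcal S$, the displayed derivative is nonzero. Every solution then enters the same side of $\mathcal S$ immediately, and solves the smooth equation supplied by Lemma~\ref{lem:switch}(ii). In both cases the solution is locally unique in forward time. Hence a solution that avoids $\mathcal B$ is the only one with its initial condition. The zeros of $\sigma(\bk(s))$ along it are simple, so there are finitely many. This proves (i) and (ii). Part (iii) follows from Lemma~\ref{lem:compact} and the convergence of rows to $\mathcal K_i$ noted in its proof.

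\emph{Step 2: openness.} Take a convergent sequence in $\mathcal D\setminus\mathcal G$, and a solution from each of its points. All these solutions meet $\mathcal B$. By Lemma~\ref{lem:compact}, some solution from the limit point meets $\mathcal B$ as well. By Step 1, the limit point is not in $\mathcal G$.

\emph{Step 3: full measure.} Fix a compact $K\subset\mathcal D$, and let $\Phi_s^\tau$ be the flow of \eqref{eq:flow}. For $\tau\le1$ and $s\le T+1$, trajectories from $K$ remain in a fixed closed ball $U$ and have uniformly bounded speed. The divergence of the vector field is
\[
\sum_i\operatorname{div}\mathcal R_i(P_i)+\Bigl(\frac{n(n+1)}2+1\Bigr)\sum_i\mu_{ii}^\tau(\bk),
\]
which is bounded on $U$ independently of $\tau$. By Liouville's formula,
\[
|\{z\in K:\Phi_s^\tau(z)\in E\}|\le C|E|\qquad\text{for every Borel set }E.
\]
Let $\mathcal B_\delta$ be the open $\delta$-neighborhood of $\mathcal B\cap U$. A bounded subset of a real algebraic set of codimension at least two has a $\delta$-neighborhood of volume $O(\delta^2)$ \cite{Wo}. Applied to the Zariski closure of $\mathcal B$, this gives $|\mathcal B_\delta|\le C\delta^2$.

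Let $K_\delta^\tau$ be the set of $z\in K$ whose trajectory meets $\mathcal B_\delta$ during $[0,T]$. For small $\delta$, each such trajectory spends time at least $c\delta$ in $\mathcal B_{2\delta}$. Therefore
\[
c\delta\,|K_\delta^\tau|\le\int_0^{T+1}|\{z\in K:\Phi_s^\tau(z)\in\mathcal B_{2\delta}\}|\,ds\le C\delta^2 .
\]
If $z\in K\setminus\mathcal G$, every zero-temperature solution from $z$ meets $\mathcal B$. By Lemma~\ref{lem:compact}, $z\in K_\delta^\tau$ for all sufficiently small $\tau$. Fatou's lemma along $\tau=1/l$ gives $|K\setminus\mathcal G|\le C'\delta$. Now let $\delta\downarrow0$.
\end{proof}

The tube estimate in Step 3 follows Aizenman's avoidance argument for measure-preserving flows \cite{Ai}. The theory of rough vector fields with bounded divergence \cite{DL,Am} gives uniqueness of flows up to null sets and stability in measure. Here the algebraic structure gives uniqueness among all trajectories, and convergence at every point of an open set.

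The slice $\boldsymbol\kappa=0$ is null in $\mathcal D$, so Theorem~\ref{thm:generic} does not address it directly. With two regimes, it does so indirectly.

\begin{corollary}[Two regimes]\label{cor:two}
If $N=2$ and $\boldsymbol\kappa=0$, conclusions (i)--(iii) hold for almost every $\mathbf Q_T$.
\end{corollary}

\begin{proof}
Each local payoff is a single rate multiplied by $\pm(k_2-k_1)$, so Lemma~\ref{lem:switch} holds with $\sigma=k_2-k_1$ and $\mathcal S'=\emptyset$. Discarding a null set, assume that $Q_{T,i}\succ0$ and $\Tr Q_{T,1}\ne\Tr Q_{T,2}$. Flow from $(\mathbf Q_T,0)$ for a small time $r>0$, and then add $c\mathbf 1$ to $\bk$. By transversality, this defines a local diffeomorphism in $(\mathbf Q_T,r,c)$. The initial arc avoids $\mathcal B$, and both $\mathcal B$ and the dynamics are invariant under the shift. So the image lies outside $\mathcal G$ whenever $(\mathbf Q_T,0)$ does. Theorem~\ref{thm:generic} and Fubini's theorem finish the proof.
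\end{proof}

\section{Case Study: Universal Scalar Hierarchies}\label{sec:universal}

We now turn to the exceptional data. In this section
\begin{equation}\label{eq:class}
n=1,\quad T=1,\quad\boldsymbol\kappa=0,\quad B_i=D_i=R_i=S_i=Q_i=1,\quad
A_i\in\{0,-\tfrac12\},\quad Q_{T,i}\in\{\tfrac12,1,\tfrac32\}.
\end{equation}
In particular $\Sigma_i^{ctrl}=0$. We write $\|\cdot\|$ for the maximum norm and its operator norm.

The construction has three ingredients. Regimes come in twins, so that unwanted terms cancel exactly in their differences. A matrix game makes the stabilizer's mixed action evaluate a polynomial. Finally, a trigger starts the computation when the remaining time is a fixed power of $\tau$. The computation runs in the time $\log s$, so its length is proportional to $\log(1/\tau)$.

\subsection{Twin Regimes and Exact Reduction}

Let $\mathcal J$ be a finite set of \emph{channels} and let $\mathcal I=\mathcal J\times\{+,-\}$. For $q\in\R^{\mathcal I}$, let $\bar q$ be the average of its entries and let $(\delta q)_j=q_{j+}-q_{j-}$. Both outer players have the action set $\{-1,1\}^M$. We write $\xi,\zeta\in[-1,1]^M$ for the means of $f$ and $g$.

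Each channel $j$ carries numbers $\alpha_j\in\{0,-1\}$ and $\pi_j\in\{0,1\}$, and two linear forms on $\R^{\mathcal J}$. The first, $\Gamma_j(\xi,\zeta)[\cdot]$, is affine in each of $\xi$ and $\zeta$. The second, $\Omega_j(\xi)[\cdot]$, is affine in $\xi$. Set $A_{j\pm}=\alpha_j/2$ and $Q_{T,j\pm}=1\pm\pi_j/2$, and define the generator by
\begin{equation}\label{eq:twin}
\mu_{j\pm}(f,g)\cdot q=\nu(\bar q-q_{j\pm})+\Gamma_j(\xi,\zeta)[\delta q]\pm\tfrac12\Omega_j(\xi)[\delta q].
\end{equation}
Its rows sum to zero, and it has the form \eqref{eq:rates}. Its off-diagonal entries differ from $\nu/N$ by an amount bounded independently of $\nu$. Hence Assumption~\ref{ass} holds when $\nu$ is large.

Put
\[
\hat p=e^{\nu s}\delta\bP^\tau,\qquad \hat k=e^{\nu s}\delta\bk^\tau,\qquad \hat\tau=\tau e^{\nu s},\qquad
h(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).
\]
We have $u^2/2\le h(u)\le u^2$ on $[-1,1]$ and $h'=\operatorname{artanh}$. The convex conjugate of $h$ is $\log\cosh$.

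\begin{lemma}[Twin reduction]\label{lem:twin}
Suppose that, for every $s$, the number $\Omega_j(\xi)[\hat k(s)]$ does not depend on $\xi$. Then regimes $j+$ and $j-$ play the same saddle. Its means form the saddle of
\begin{equation}\label{eq:reduced}
\Gamma_j(\xi,\zeta)[\hat k]+\hat\tau\sum_\beta h(\xi_\beta)-\hat\tau\sum_\beta h(\zeta_\beta),
\end{equation}
and, with this $\xi$,
\begin{equation}\label{eq:channel}
\frac{d\hat p_j}{ds}=\alpha_j\hat p_j+\Omega_j(\xi)[\hat p],\qquad
\frac{d\hat k_j}{ds}=\hat p_j+\Omega_j(\xi)[\hat k],\qquad
\hat p_j(0)=\pi_j,\quad\hat k_j(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Up to terms independent of the actions, both local payoffs equal $e^{-\nu s}\Gamma_j(\xi,\zeta)[\hat k]$ plus the entropy terms. The two saddles therefore coincide. Among laws with mean $\xi$, the sum $\sum_af_a\log f_a$ is minimized by the product law, with value $\sum_\beta h(\xi_\beta)-M\log2$. The same holds for $g$, and this gives \eqref{eq:reduced}. Subtract the equations \eqref{eq:flow} for $j+$ and $j-$. The running costs $Q_i$, the averages, the $\Gamma_j$ terms and the entropy terms cancel. Multiplication by $e^{\nu s}$ removes the damping and gives \eqref{eq:channel}.
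\end{proof}

\subsection{Polynomial Evaluation by the Outer Game}\label{subsec:construction}

Let $v:\R^d\to\R^d$ be polynomial, with Jacobian $v'$, and let $Y$ solve $\dot Y=v(Y)$ on $[0,\infty)$. For now, assume the normalization
\begin{equation}\label{eq:normal}
Y(0)=0,\qquad \|Y(t)\|\le\tfrac12\ \text{ for all }t,\qquad \|v\|\le1\ \text{ and }\ \|v'\|\le1\ \text{ on }[-1,1]^d .
\end{equation}
For $z=(y,\psi,\eta)\in\R^{d+2}$ define
\begin{equation}\label{eq:F}
F(z)=6y+(\eta+4\psi)\,v(y)+\eta^2v'(y)v(y).
\end{equation}
Since $F(0)=0$, we can write $F_a(z)=\sum_\beta F_{a\beta}z^\beta$, where $\beta$ runs over the multi-indices with $1\le|\beta|\le\deg F$. Let $M$ be their number, and use them to label the action coordinates. Fix one of them and call it $\beta_0$. Set
\[
w_a(\xi)=\sum_\beta F_{a\beta}\xi_\beta,\qquad C_F=\sqrt{2M}\,\max_a\sum_\beta|F_{a\beta}|,
\]
and choose an integer $m\ge12$ with $m^2\ge C_F$.

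For each $\beta$, choose an index $e(\beta)$ and a multi-index $\beta^-$ such that $z^\beta=z_{e(\beta)}z^{\beta^-}$. When $\beta^-=0$ we use the convention $\xi_0=1$. Put $n_e=3$ for $e\le d+1$ and $n_{d+2}=4$, and write $n(\beta)=n_{e(\beta)}$.

The channels are $\mathsf c_1,\dots,\mathsf c_m,\mathsf r,1,\dots,d+2$. With
\[
\ell[q]=2q_{\mathsf c_1}+q_{\mathsf c_2}-2q_{\mathsf r},\qquad q\in\R^{\mathcal J},
\]
their data are as follows. None of these data depends on $\nu$ or $\tau$.

\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Channel $j$ & $\alpha_j$ & $\pi_j$ & $\Gamma_j(\xi,\zeta)[q]$ & $\Omega_j(\xi)[q]$\\
\midrule
clock $\mathsf c_1$ & $0$ & $1$ & $0$ & $0$\\
clock $\mathsf c_l$, $2\le l\le m$ & $0$ & $0$ & $0$ & $(l-1)\,q_{\mathsf c_{l-1}}$\\
reference $\mathsf r$ & $-1$ & $1$ & $0$ & $q_{\mathsf c_1}$\\
output $a\le d$ & $0$ & $0$ & $\sum_\beta\zeta_\beta\bigl(\xi_\beta\,q_{\mathsf c_{n(\beta)}}-\xi_{\beta^-}q_{e(\beta)}\bigr)$ & $w_a(\xi)\,\ell[q]$\\
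trigger $d+1$ & $0$ & $0$ & $-\xi_{\beta_0}q_{\mathsf c_m}$ & $3\xi_{\beta_0}\ell[q]$\\
filter $d+2$ & $0$ & $0$ & $0$ & $2q_{d+1}$\\
\bottomrule
\end{tabular}
\end{center}

For $0<s\le1$, define $z(s)=(y,\psi,\eta)(s)$ by $z_e=s^{-n_e}\hat k_e$. Write $\D=s\,\frac d{ds}$.

\begin{lemma}[Reduced dynamics]\label{lem:dynamics}
Let $\chi(s)=\tanh(s^me^{-\nu s}/\tau)$. Then
\begin{equation}\label{eq:trigger}
\psi(s)=3\int_0^1r(1-r)\chi(rs)\,dr,\qquad
\eta(s)=4\int_0^1r^3\psi(rs)\,dr,\qquad
\D\eta=4(\psi-\eta).
\end{equation}
In particular, $\psi$ and $\eta$ lie between $0$ and $\min(\frac12,s^m/\tau)$. All output regimes play the same means $\xi(s),\zeta(s)$, and
\begin{equation}\label{eq:y}
y(s)=\int_0^1r(1-r)\,w(\xi(rs))\,dr,\qquad
(\D+3)y=\int_0^1r\,w(\xi(rs))\,dr,\qquad
(\D^2+5\D+6)y=w(\xi).
\end{equation}
\end{lemma}

\begin{proof}
The forms $\Omega_j$ of the clock, reference and filter channels are constant, so Lemma~\ref{lem:twin} applies to them. Solving \eqref{eq:channel} successively gives
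\[
\hat p_{\mathsf c_l}=s^{l-1},\qquad \hat k_{\mathsf c_l}=s^l,\qquad
\hat p_{\mathsf r}=1,\qquad \hat k_{\mathsf r}=s+s^2/2 .
\]
It follows that
\begin{equation}\label{eq:tie}
\ell[\hat k]=0,\qquad \ell[\hat p]=s .
\end{equation}
By the first identity, Lemma~\ref{lem:twin} applies to the remaining channels too.

In the trigger channel, \eqref{eq:reduced} gives $\xi_{\beta_0}=\chi$, and all other means are zero. Thus $\hat k_{d+1}'=\hat p_{d+1}$ and $\hat p_{d+1}'=3s\chi$. In the filter channel, $\hat p_{d+2}'=2\hat p_{d+1}$. Hence $\hat p_{d+2}=2\hat k_{d+1}$ and $\hat k_{d+2}'=4\hat k_{d+1}$. The output channels share one game \eqref{eq:reduced}, and satisfy $\hat k_a'=\hat p_a$ and $\hat p_a'=s\,w_a(\xi)$. Integration from zero initial data gives \eqref{eq:trigger} and \eqref{eq:y}.
\end{proof}

Identity \eqref{eq:tie} is where the two layers are used. The outer players are indifferent to a change of rates in the direction $\ell$. That change nevertheless moves the inner value, which then moves the outer value through the running cost.

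\begin{lemma}[Evaluation of monomials]\label{lem:gate}
Let $0<s\le1$ and $\|z\|\le1$. The saddle of the output game \eqref{eq:reduced}, with $\hat k_{\mathsf c_l}=s^l$ and $\hat k_e=s^{n_e}z_e$, satisfies
\[
\|w(\xi)\|\le C_F\|z\|,\qquad \max_\beta|\xi_\beta-z^\beta|\le2M\hat\tau s^{-4}.
\]
\end{lemma}

\begin{proof}
The unregularized payoff is $\sum_\beta\zeta_\beta r_\beta$, where $r_\beta=s^{n(\beta)}(\xi_\beta-z_{e(\beta)}\xi_{\beta^-})$. Maximizing \eqref{eq:reduced} over $\zeta$ shows that $\xi$ minimizes the left side of
\begin{equation}\label{eq:compare}
\sum_\beta\log\cosh(r_\beta/\hat\tau)+\sum_\beta h(\xi_\beta)\le\sum_\beta h(z^\beta)\le M\|z\|^2 .
\end{equation}
The first inequality holds because the competitor $(z^\beta)_\beta$ makes every $r_\beta$ vanish. Dropping the first sum gives $\|\xi\|\le\sqrt{2M}\|z\|$, which proves the first claim.

Dropping the second sum and using $\log\cosh u\ge|u|-1$ gives $\sum_\beta|r_\beta|\le2M\hat\tau$. The second claim follows by iterating
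\[
\xi_\beta-z^\beta=s^{-n(\beta)}r_\beta+z_{e(\beta)}\bigl(\xi_{\beta^-}-z^{\beta^-}\bigr),
\]
since each residual occurs at most once.
\end{proof}

\subsection{Temperature as Time}

\begin{theorem}[Universality]\label{thm:universal}
Let $v:\R^d\to\R^d$ be polynomial, let $Y:[0,\infty)\to\R^d$ be a bounded solution of $\dot Y=v(Y)$, and let $0<\varepsilon<1$. There is a finite hierarchy satisfying Assumption~\ref{ass} and \eqref{eq:class}, whose off-diagonal rates all lie within a factor $1\pm\varepsilon$ of one positive constant, with the following properties.
\begin{enumerate}
\item[(i)] \emph{(Realization.)} For an affine map $\mathsf E:\R^N\to\R^d$ and constants $c>0$, $c'\in\R$,
\begin{equation}\label{eq:main}
\mathsf E\,\bk^\tau(T)=Y\bigl(c\log(1/\tau)+c'\bigr)+o(1)\qquad(\tau\downarrow0).
\end{equation}
The same holds for an affine function of the stabilizer's mixed action in one fixed regime at the start of play.
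\item[(ii)] \emph{(Convergence criterion.)} If $Y(t)$ converges as $t\to\infty$, then $(\bP^\tau,\bk^\tau)$ converges uniformly as $\tau\downarrow0$. Otherwise neither $\bP^\tau(T)$ nor $\bk^\tau(T)$ converges.
\item[(iii)] \emph{(Effectivity.)} If $v$, $Y(0)$ and $\varepsilon$ are rational, the hierarchy has rational data. These can be computed from $v$, $Y(0)$, $\varepsilon$ and a rational bound on $\|Y\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b>0$ bound $\|Y\|$. Replacing $Y(t)$ by $(Y(\lambda t)-Y(0))/(4b)$, with $\lambda>0$ small, achieves \eqref{eq:normal}. This replacement affects only $\mathsf E$, $c$ and $c'$. Take the hierarchy of Section~\ref{subsec:construction}, with $\nu$ so large that the rates lie within a factor $1\pm\varepsilon$ of $\nu/N$. Admissible rational values of $\lambda$, $m$ and $\nu$ can be read off from sums of absolute values of coefficients, which proves (iii). Below, $C$ denotes constants independent of $\tau\le1$. Put $s_1=\tau^{1/8}$. Since $m\ge12$,
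\[
s_1^m/\tau\le\tau^{1/2},\qquad \tau s_1^{-4}=\tau^{1/2}.
\]

\emph{Step 1: the outputs stay small until $s_1$.} We claim that
\begin{equation}\label{eq:early}
\|y(s)\|<s^m/\tau\qquad(0<s\le s_1).
\end{equation}
By \eqref{eq:trigger} and \eqref{eq:y}, $z$ is bounded. For fixed $\tau$, the vector $w(\xi)$ is a smooth function of $s$ and $(\hat k_e)_{e\le d+2}$. By Lemma~\ref{lem:gate}, it vanishes when these $\hat k_e$ vanish. Hence $\|w(\xi(s))\|\le C_\tau s^3\|z(s)\|$, with $C_\tau$ depending on $\tau$. For $\bar y(s)=\sup_{r\le s}\|y(r)\|$, equation \eqref{eq:y} then gives
\[
\bar y(s)\le C_\tau s^3\max\bigl(\bar y(s),s^m/\tau\bigr).
\]
So \eqref{eq:early} holds for all sufficiently small $s>0$. Suppose it first fails at some $s\le s_1$. Then $\|z(r)\|\le r^m/\tau\le1$ for $r\le s$, and Lemma~\ref{lem:gate} yields
\[
\|y(s)\|\le C_F\frac{s^m}\tau\int_0^1r^{m+1}(1-r)\,dr=\frac{C_F}{(m+2)(m+3)}\,\frac{s^m}\tau<\frac{s^m}\tau .
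\]
This contradiction proves \eqref{eq:early}. The middle formula in \eqref{eq:y} also gives $\|\D y(s_1)\|\le C\tau^{1/2}$.

\emph{Step 2: the outputs follow the orbit after $s_1$.} Define
\[
\vartheta(s)=\int_0^s\eta(r)\frac{dr}r,\qquad
\tilde y(s)=Y(\vartheta(s)),\qquad
\epsilon(s)=\D y-\eta\,v(y),\qquad
\rho(s)=w(\xi)-F(z).
\]
Then $\D\tilde y=\eta\,v(\tilde y)$. By Step 1 and the bound $\eta\le s^m/\tau$, the vectors $y$, $\tilde y$ and $\epsilon$ are all $O(\tau^{1/2})$ at $s_1$. Since $\eta+4\psi=5\eta+\D\eta$, equations \eqref{eq:F} and \eqref{eq:y} give the exact identity
\[
\D\epsilon=-5\epsilon-\eta\,v'(y)\,\epsilon+\rho .
\]
Consider $s\in[s_1,1]$, for as long as $\|y\|\le1$. Lemma~\ref{lem:gate} gives $\|\rho\|\le C\tau^{1/2}$, and $\|\eta\,v'(y)\|\le\frac12$. The damping term dominates, so $\|\epsilon\|\le C\tau^{1/2}$. Next,
\[
\D(y-\tilde y)=\eta\,\bigl(v(y)-v(\tilde y)\bigr)+\epsilon .
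\]
Gr\"onwall's inequality in the variable $\log s$ gives
\begin{equation}\label{eq:track}
\|y(s)-\tilde y(s)\|\le C\tau^{1/2}(s/s_1)^{1/2}\le C\tau^{7/16}.
\end{equation}
Since $\|\tilde y\|\le\frac12$, the norm $\|y\|$ cannot reach $1$ when $\tau$ is small. These estimates therefore hold on all of $[s_1,1]$.

\emph{Step 3: the elapsed time.} Fix $s\in(0,1]$ and put $H(s)=\int_0^s\chi(r)\,dr/r$. Substitute $r=\tau^{1/m}u$. Since $e^{-\nu}\le e^{-\nu r}\le1$, dominated convergence gives
\[
H(s)=\frac1m\log\frac1\tau+\log s+\int_0^\infty\bigl(\tanh(u^m)-\mathbf 1_{u>1}\bigr)\frac{du}u+o(1).
\]
Let $Z$ be the product of independent random variables on $(0,1)$ with densities $6r(1-r)$ and $4r^3$. By \eqref{eq:trigger}, $\eta(s)=\frac12\mathbb E\chi(Zs)$, and hence $\vartheta(s)=\frac12\mathbb EH(Zs)$. The difference $H(s)-H(Zs)$ lies in $[0,-\log Z]$ and tends to $-\log Z$, which is integrable. Thus, for a constant $c'$ independent of $s$,
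\[
\vartheta(s)=t_\tau+\tfrac12\log s+o(1),\qquad t_\tau:=\frac1{2m}\log\frac1\tau+c' .
\]
The curve $Y$ is Lipschitz, so \eqref{eq:track} and \eqref{eq:trigger} imply
\begin{equation}\label{eq:profile}
y(s)=Y\bigl(t_\tau+\tfrac12\log s\bigr)+o(1),\qquad \psi(s)\to\tfrac12,\qquad\eta(s)\to\tfrac12 .
\end{equation}
Since $y_a(1)=e^\nu(k^\tau_{a+}(1)-k^\tau_{a-}(1))$, this proves \eqref{eq:main}. In an output regime, the mean action $\xi_\beta(1)$ belonging to the monomial $y_a$ equals $y_a(1)+O(\tau)$ by Lemma~\ref{lem:gate}. This completes (i).

\emph{Step 4: the convergence criterion.} If $\bk^\tau(1)$ converges, so does $Y$, by (i). For the inner value, Steps 2 and 3 give
\[
(\hat p_a(1))_{a\le d}=(\D+3)y(1)=3Y(t_\tau)+\tfrac12\dot Y(t_\tau)+o(1).
\]
If $\bP^\tau(1)$ converges, then $\dot Y+6Y$ converges. Variation of constants shows that $Y$ converges.

Conversely, suppose that $Y$ converges, and fix $s>0$. By \eqref{eq:profile} and Lemma~\ref{lem:gate}, the mean $\xi(s)$ in the output regimes converges to a point of $[-\frac12,\frac12]^M$. The stabilizer's first-order conditions are
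\[
\sum_\beta\zeta_\beta\frac{\partial r_\beta}{\partial\xi_{\gamma}}=-\hat\tau\operatorname{artanh}\xi_\gamma\qquad\text{for every }\gamma .
\]
When monomials are ordered by degree, this system is triangular. Its entries are bounded and its diagonal entries are at least $s^4$. Hence $\zeta(s)\to0$. In the trigger regimes $\chi(s)\to1$, and the rates in all remaining regimes are constant. So the generator converges boundedly for every $s>0$. Given the generator, \eqref{eq:flow} is an affine system in $(\bP,\bk)$, up to an $O(\tau)$ entropy term. Gr\"onwall's inequality now gives uniform convergence.
\end{proof}

\begin{remark}[An explicit instance and the scope of the construction]
Take $v(y)=(-y_2/2,\ y_1/2+1/8)$, so that $Y(t)=\frac14(\cos\frac t2-1,\ \sin\frac t2)$. Then $M=34$ and $C_F<78$, so $m=12$ is admissible. The hierarchy has $2(m+d+3)=34$ regimes, and
\[
k^\tau_{2+}(T)-k^\tau_{2-}(T)=\tfrac14e^{-\nu}\sin\Bigl(\tfrac1{48}\log\tfrac1\tau+c''\Bigr)+o(1)
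\]
for a constant $c''$. The value difference carries the fixed factor $e^{-\nu}$, while a coordinate of the stabilizer's mean action oscillates with amplitude $\frac14$. The statement is asymptotic, and we have not minimized the number of regimes or actions. Fine tuning is unavoidable: by Theorem~\ref{thm:generic}, convergence is restored by arbitrarily small changes of $(\mathbf Q_T,\boldsymbol\kappa)$.
\end{remark}

\subsection{Relation to Singular Flows and Chaotic Temperature Dependence}

The closest mechanism is due to Drivas and Mailybaev \cite{DM}. They smooth a self-similar vector field near a non-Lipschitz point, and relate the removal of the smoothing to the attractors of a flow in logarithmic time. A limit cycle then produces different limits along different subsequences. We borrow this point of view. In their setting the singular field is prescribed directly. Here it must be generated by a finite matrix game, and the smoothing is dictated by entropy. The twins and the delayed trigger make it possible to reproduce a prescribed orbit with vanishing error.

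Using one player's incentives to force algebraic relations among another's mixed actions is a familiar device from universality and hardness results for Nash equilibria \cite{Da,DGP}. Lemma~\ref{lem:gate} is a zero-sum version. Its first bound is uniform in the temperature, which is what Step 1 requires.

Chaotic temperature dependence of Gibbs states \cite{vER,CH}, the realization of large classes of connected sets of ground states \cite{GST}, and non-selection in entropic transport \cite{Gw} concern infinite-dimensional variational problems. In Theorem~\ref{thm:universal} the hierarchy is specified by finitely many numbers and solved by a finite-dimensional flow. The infinitely many scales come from the time remaining until the horizon. Our results do not conflict with existence proofs by vanishing entropy \cite{BHWZ,WYZZ,BWYZ}, which need only one convergent sequence. For the present model, Lemma~\ref{lem:compact} is the corresponding statement.

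\section{Application: Cluster Sets and Decidability}\label{sec:application}

\subsection{Characterization of the Cluster Sets}

We use the universal differential equation of Bournez and Pouly \cite{BP}. They construct a polynomial vector field $p$ with the following property. For all continuous $\gamma:\R\to\R$ and $\varepsilon:\R\to(0,\infty)$, some global solution of $\dot U=p(U)$ satisfies $|U_1(t)-\gamma(t)|\le\varepsilon(t)$ for every $t$.

\begin{corollary}[Cluster sets]\label{cor:cluster}
A set $K\subset\R^d$ is the set of cluster points of $\mathsf E\,\bk^\tau(T)$ as $\tau\downarrow0$, for some hierarchy satisfying Assumption~\ref{ass} and some affine map $\mathsf E$, if and only if $K$ is nonempty, compact and connected. Hierarchies of the form \eqref{eq:class}, with positive real rates, suffice.
\end{corollary}

\begin{proof}
The map $\tau\mapsto\bk^\tau(T)$ is continuous and bounded on $(0,1]$, which gives necessity.

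Conversely, let $K$ be nonempty, compact and connected. For each $l$ there is a finite $1/l$-dense chain in $K$, with steps shorter than $1/l$, that starts and ends at a fixed base point. Traversing the corresponding polygons in turn gives a bounded continuous curve $\gamma$ whose cluster set at infinity is $K$. Take $d$ copies of the universal equation. We obtain a global solution $U$ of a polynomial system, and a subvector $U^\circ$ of $d$ coordinates, such that $U^\circ-\gamma\to0$ at $+\infty$.

The other coordinates may be unbounded. Put $\omega=1/(1+\sum_jU_j^2)$ and $W=(U^\circ,\omega,\omega U)$, which is bounded on $[0,\infty)$. Its derivative is polynomial in $(\omega,U)$. For a large integer $L$, the product $\omega^L\dot W$ is therefore polynomial in $(\omega,\omega U)$. Let $\dot\phi=\omega(\phi)^L$ with $\phi(0)=0$. The right side is smooth, positive and at most one, so $\phi$ is global and tends to infinity. Thus $Y=W\circ\phi$ is a bounded solution of a polynomial system. Apply Theorem~\ref{thm:universal}(i) and keep the first $d$ coordinates.
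\end{proof}

\subsection{Undecidability of Selection}

Laczkovich \cite{La}, sharpening Richardson's theorem, proved that no algorithm decides whether a given function has a real root when the function belongs to the ring generated by the integers and the functions $x$, $\sin x^j$ and $\sin(x\sin x^j)$, $j\ge1$. Encoding undecidable problems in polynomial differential equations is well established \cite{GCB}. We give a short encoding with the rational data and explicit bound that we need.

\begin{corollary}[Undecidability]\label{cor:undecidable}
No algorithm decides, from the rational data of a hierarchy of the form \eqref{eq:class} with positive rates, whether $\bk^\tau(T)$ converges as $\tau\downarrow0$. The same holds for $\bP^\tau(T)$, and for uniform convergence of the equilibrium. The numbers of regimes and actions are part of the input.
\end{corollary}

\begin{proof}
Let $R$ be an element of this ring involving only indices $j\le J$, where $J\ge1$. The function $\tilde R(x)=R(x)^2R(-x)^2$ is an integer polynomial in the same generators, since each generator is even or odd. For $x\ge0$, put $u=1/(1+x)$, and let $W(x)$ be the vector with entries
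\[
u,\qquad \sin x^j,\quad\cos x^j,\quad\sin(x\sin x^j),\quad\cos(x\sin x^j)\qquad(1\le j\le J).
\]
Both $\tilde R$ and $\tilde R\,W'$ are integer polynomials in $(x,W)$. Let $L$ bound their degrees in $x$. Since $x^lu^L=(1-u)^lu^{L-l}$, the function $u^L\tilde R$ is bounded, and $u^L\tilde R\,W'=v(W)$ for a computable integer polynomial map $v$.

Let $\dot x=u^L\tilde R(x)$ with $x(0)=0$, and put $Y(t)=W(x(t))$. Then $Y$ is a global solution of $\dot Y=v(Y)$, with integer initial value and $\|Y\|\le1$. If $R$ has a real root, then $x(t)$ is nondecreasing and bounded by a root of $\tilde R$, so $Y$ converges. Otherwise $x(t)\to\infty$, and the coordinate $\sin x(t)$ has no limit. By Theorem~\ref{thm:universal}(ii)--(iii), an algorithm for any of the three convergence problems would decide whether $R$ has a root.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper examined whether the entropy penalty in the linear-quadratic games-in-games hierarchy selects an equilibrium of the unregularized model. Under control dominance it does so for an open, full-measure set of inner and outer terminal costs, where the unregularized solution is already unique. On exceptional data, the equilibrium can follow any bounded polynomial orbit as the temperature falls, and existence of its limit is undecidable.

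Two questions remain open. We do not know whether selection holds for almost every $\mathbf Q_T$ on the slice $\boldsymbol\kappa=0$ when $N\ge3$. Our construction also uses both outer players, and we do not know whether a stabilizer acting alone can produce the same range of behavior.

\end{document}
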